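# A DIRECT PROOF OF DUALITY AND THE HAMILTONIAN CONDITIONS FOR LINEAR CONTROL SYSTEMS WITH COERCIVE CONVEX COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of Rockafellar's duality theorem for the optimal control of linear systems with continuous data, coercive convex control costs and finite convex penalties. The theorem says that the primal and dual problems have essentially bounded solutions and a common value, and that the solutions are characterized both by a minimaximum principle and by a Hamiltonian system. We restrict the primal and dual controls to level sets of their costs, where the classical minimax theorem applies. One inequality, used first in integrated form and then at each instant, shows that a high enough level is never reached. The duality theory of problems of Bolza is not needed.

**Keywords:** convex optimal control, duality, minimaximum principle, Hamiltonian trajectories, truncation, a priori bounds

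## 1. Introduction

This paper concerns the dual pair of control problems studied by Rockafellar in [**1**], following his work on the piecewise linear-quadratic case [**2**], [**3**]. Under assumptions (A1)–(A4) below, he proves existence, equality of optimal values, and two equivalent characterizations of optimality [**1**, Theorems 2.2, 4.2, 4.4, 4.7]. All these conclusions are obtained here, under the same assumptions, in Theorems 2.2 and 4.2. The Hamiltonian conditions are also said in [**1**] to be sufficient without (A4). That assertion needs a closedness hypothesis, and it is treated separately in Proposition 4.4.

The proof in [**1**] eliminates the controls, establishes epi-continuity and recession formulas for the resulting Lagrangians, and invokes the duality theory of convex problems of Bolza [**4**], [**5**]. The controls are then recovered through conjugate saddle functions. The main burden falls on [**5**], which is also used for the necessary conditions in the later extension of Bolza duality by Pennanen and Perkkiö [**6**].

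We keep the controls and look directly for a saddle point. The obstacle is that coercivity bounds the controls only in $\mathcal L^1$, where the coupling term $\int\langle v_t,D_tu_t\rangle\,dt$ need not be defined. We therefore cap both control costs at a level $R$, which makes the control sets bounded. A saddle point of the capped problem has an $\mathcal L^1$ bound independent of $R$. This bounds the states, and bounded states give a pointwise bound on the control costs, again independent of $R$. For large $R$ the cap is thus inactive, and no passage to a limit is required.

The devices used have earlier sources. The minimax functional and the decomposition of its saddle points in time come from [**2**] and [**1**]. Bounding the saddle points of truncated problems by comparison with one fixed pair is standard for coercive problems in reflexive spaces; see Ekeland and Temam [**7**, Chapter VI]. Imposing a uniform bound and proving it inactive is a classical method in the calculus of variations, as in Hartman and Stampacchia [**8**]. The reading of the Hamiltonian conditions as the case of equality in Fenchel's inequality is from [**4**]. Our contribution is the two-stage estimate of §3, which allows these devices to replace [**5**].

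It will save repetition to treat the endpoint data as belonging to one extra instant. Let $T=[t_0,t_1]\cup\{e\}$, with $e$ an isolated point, and let $\mu$ be Lebesgue measure together with a unit mass at $e$. *All integrals are over $T$, and "a.e." refers to $\mu$, so it always includes $t=e$.* Let $\mathcal A^1$ be the space of absolutely continuous arcs $[t_0,t_1]\to\mathbb R^n$. For a primal arc $x$ and a dual arc $y$ in $\mathcal A^1$ we put

$$x_e:=x_{t_1},\qquad \dot x_e:=x_{t_0},\qquad y_e:=y_{t_0},\qquad \dot y_e:=-y_{t_1}.$$

Integration by parts then reads

$$\int[\langle y_t,\dot x_t\rangle+\langle\dot y_t,x_t\rangle]\,d\mu=0. \tag{1.1}$$

Controls are measurable functions on $T$, with $u_t\in\mathbb R^k$ and $v_t\in\mathbb R^l$ for $t\ne e$, and $u_e\in\mathbb R^{k_e}$, $v_e\in\mathbb R^{l_e}$. The essentially bounded ones form the spaces $\mathcal U$ and $\mathcal V$. The controls $u$ and $v$ *realize* the arcs $x$ and $y$ determined by

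$$\dot x_t=A_tx_t+B_tu_t+b_t,\qquad -\dot y_t=A_t^*y_t+C_t^*v_t+c_t\qquad\text{a.e.}, \tag{1.2}$$

where $A_e:=0$. At $t=e$ these are the boundary conditions $x_{t_0}=B_eu_e+b_e$ and $y_{t_1}=C_e^*v_e+c_e$. An asterisk marks the transpose of a matrix or the conjugate of a convex function.

In statements about a single instant, the letters $x,y,u,v$ denote vectors. With that understanding, define

$$
\begin{aligned}
r_t(y,v)&:=B_t^*y+D_t^*v-p_t,\qquad s_t(x,u):=q_t-C_tx-D_tu,\\
f_t(x,u)&:=\langle p_t,u\rangle+\varphi_t(u)+\psi_t(s_t(x,u))-\langle c_t,x\rangle,\\
g_t(y,v)&:=\langle q_t,v\rangle-\psi_t^*(v)-\varphi_t^*(r_t(y,v))-\langle b_t,y\rangle .
\end{aligned}
$$

The two problems of [**1**], endpoint terms included, are

$$(\mathcal P)\qquad \text{minimize }\ F(u):=\int f_t(x_t,u_t)\,d\mu\ \text{ over } u\in\mathcal U,$$

$$(\mathcal Q)\qquad \text{maximize }\ G(v):=\int g_t(y_t,v_t)\,d\mu\ \text{ over } v\in\mathcal V,$$

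with $x$ and $y$ given by (1.2). The assumptions are as follows.

(A1) For each $t\in T$, $\varphi_t$ and $\psi_t$ are proper, convex and lower semicontinuous (lsc).

(A2) Their epigraphs vary continuously with $t$ in the sense of set convergence.

(A3) The coefficients $A_t,B_t,C_t,D_t,b_t,c_t,p_t,q_t$ are continuous in $t$.

(A4) For each $t\in T$, $\psi_t$ is finite and $\varphi_t$ is coercive, meaning that $\varphi_t(u)/|u|\to\infty$ as $|u|\to\infty$.

From finite-dimensional convex analysis [**9**] we use biconjugation, Fenchel's inequality with its case of equality, and the finiteness of the conjugate of a coercive function. We also use the rule

$$\partial(h_1+h_2\circ E)(\xi)=\partial h_1(\xi)+E^*\partial h_2(E\xi) \tag{1.3}$$

for $h_1$ proper convex, $h_2$ finite convex and $E$ linear [**9**, Theorems 23.8, 23.9]. The only other results quoted are three textbook facts.

(T1) A finite function on a product of two nonempty, closed, *bounded*, convex subsets of Hilbert spaces has a saddle point if it is convex and lsc in its first argument, and concave and upper semicontinuous in its second [**7**, Chapter VI, Proposition 2.1].

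(T2) Let $h_t(\xi)\in(-\infty,\infty]$ be Lebesgue $\otimes$ Borel measurable in $(t,\xi)$ and lsc in $\xi\in\mathbb R^d$. Then $\inf h_t$ is measurable in $t$. If this infimum is finite and attained a.e., a minimizer can be chosen measurably in $t$ [**10**, 14.34, 14.37].

(T3) If proper lsc convex functions on $\mathbb R^d$ epi-converge to another such function, then their conjugates epi-converge to its conjugate, and the points of their epigraphs nearest the origin converge to that of its epigraph. If the limit function is finite, the functions converge uniformly on bounded sets [**10**, 11.34, 4.9, 7.17].

**Proposition 1.1.** *Under (A1) and (A2), each of $\varphi_t,\psi_t,\varphi_t^*,\psi_t^*$ is lsc jointly in $t$ and its argument, and there are continuous controls $u^0,v^0$ and a number $R_0$ with*

$$\varphi_t(u_t^0)\le R_0,\qquad \psi_t^*(v_t^0)\le R_0\qquad\text{for all }t\in T. \tag{1.4}$$

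*If (A4) holds as well, then for each $\lambda\ge0$ there is a number $\gamma(\lambda)\ge0$ such that*

$$\varphi_t(u)\ge\lambda|u|-\gamma(\lambda),\qquad \psi_t^*(v)\ge\lambda|v|-\gamma(\lambda)\qquad\text{for all }t,u,v. \tag{1.5}$$

**Proof.** By (T3) all four functions are epi-continuous in $t$, and joint lower semicontinuity is part of that property. The point $(u_t^0,\alpha_t)$ of $\operatorname{epi}\varphi_t$ nearest the origin is continuous in $t$, hence bounded on the compact set $T$. The same holds for $\psi_t^*$, which gives (1.4).

Under (A4) the functions $\varphi_t^*$ and $\psi_t$ are finite, so by (T3) they are jointly continuous. Let $\gamma(\lambda)\ge0$ bound them from above for $t\in T$ and arguments of norm at most $\lambda$. Then

$$\varphi_t(u)\ge\sup_{|r|\le\lambda}\{\langle r,u\rangle-\varphi_t^*(r)\}\ge\lambda|u|-\gamma(\lambda),$$

and likewise for $\psi_t^*$. □

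We fix $u^0,v^0,R_0$ and write $x^0,y^0$ for the arcs realized by $u^0,v^0$. By joint lower semicontinuity, the functions $\varphi_t(u_t)$, $\psi_t^*(v_t)$, $f_t(x_t,u_t)$ and $-g_t(y_t,v_t)$ are measurable and essentially bounded below when $u\in\mathcal U$ and $v\in\mathcal V$. Their integrals are therefore well defined in $(-\infty,\infty]$.

## 2. Saddle points and their decomposition.

Only (A1)–(A3) are needed in this section. For $R_0\le R\le\infty$, consider the convex sets

$$
\begin{aligned}
U_t^R&:=\{u\in\operatorname{dom}\varphi_t\mid\varphi_t(u)\le R\},&
U^R&:=\Big\{u\in\mathcal U\ \Big|\ u_t\in U_t^R\text{ a.e.},\ \int\varphi_t(u_t)\,d\mu<\infty\Big\},\\
V_t^R&:=\{v\in\operatorname{dom}\psi_t^*\mid\psi_t^*(v)\le R\},&
V^R&:=\Big\{v\in\mathcal V\ \Big|\ v_t\in V_t^R\text{ a.e.},\ \int\psi_t^*(v_t)\,d\mu<\infty\Big\}.
\end{aligned}
$$

We have $u^0\in U^R$ and $v^0\in V^R$. The superscript is dropped when $R=\infty$. On $U_t\times V_t$ define

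$$
\begin{aligned}
J_t(u,v)&:=\langle p_t,u\rangle+\langle q_t,v\rangle-\langle v,D_tu\rangle+\varphi_t(u)-\psi_t^*(v),\\
\Lambda_t^{x,y}(u,v)&:=J_t(u,v)-\langle B_t^*y,u\rangle-\langle C_tx,v\rangle .
\end{aligned}
$$

Saddle points always minimize in $u$ and maximize in $v$. Controls $\bar u,\bar v$ realizing $\bar x,\bar y$ satisfy the *minimaximum principle* if

$$(\bar u_t,\bar v_t)\text{ is a saddle point of }\Lambda_t^{\bar x_t,\bar y_t}\text{ on }U_t\times V_t\text{ for a.e. }t\in T. \tag{2.1}$$

The minimax functional of [**1**] is the finite function on $U\times V$ given by

$$
\begin{aligned}
J(u,v)&:=\int[J_t(u_t,v_t)-\langle y_t,B_tu_t+b_t\rangle]\,d\mu\\
&\phantom{:}=\int[J_t(u_t,v_t)-\langle x_t,C_t^*v_t+c_t\rangle]\,d\mu,
\end{aligned}
$$

where the two expressions agree by (1.1) and (1.2). (In [**1**] it is extended to $\mathcal U\times\mathcal V$ by infinite values, which leaves its saddle points unchanged.) Collecting terms, we find

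$$
\begin{aligned}
\Lambda_t^{x,y}(u,v)&=\varphi_t(u)-\langle r_t(y,v),u\rangle+(\text{terms independent of }u)\\
&=\langle s_t(x,u),v\rangle-\psi_t^*(v)+(\text{terms independent of }v),
\end{aligned} \tag{2.2}
$$

$$
\begin{aligned}
J(u,v)&=\int[\varphi_t(u_t)-\langle r_t(y_t,v_t),u_t\rangle]\,d\mu+(\text{terms independent of }u)\\
&=\int[\langle s_t(x_t,u_t),v_t\rangle-\psi_t^*(v_t)]\,d\mu+(\text{terms independent of }v).
\end{aligned} \tag{2.3}
$$

**Proposition 2.1.** *Assume (A1)–(A3), let $R_0\le R\le\infty$, and let $\bar u\in\mathcal U$, $\bar v\in\mathcal V$ realize $\bar x,\bar y$. Then $(\bar u,\bar v)$ is a saddle point of $J$ on $U^R\times V^R$ if and only if $(\bar u_t,\bar v_t)$ is a saddle point of $\Lambda_t^{\bar x_t,\bar y_t}$ on $U_t^R\times V_t^R$ for a.e. $t$.*

**Proof.** Put $h_t(u)=\varphi_t(u)-\langle r_t(\bar y_t,\bar v_t),u\rangle$. By (2.2), (2.3) and symmetry, it suffices to show that $\bar u$ minimizes $\int h_t(u_t)\,d\mu$ over $U^R$ exactly when $\bar u_t$ minimizes $h_t$ over $U_t^R$ a.e.

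If the pointwise property holds, then $h_t(\bar u_t)\le h_t(u_t^0)$ a.e., so $\bar u\in U^R$. Its minimality follows by integration.

Conversely, let $\bar u$ minimize the integral. For each integer $m\ge\operatorname{ess\,sup}|\bar u_t|$, use (T2) to choose a measurable minimizer $u_t^m$ of $h_t$ subject to $|u|\le m$ and $\varphi_t(u)\le R$. These constraints define a compact set, which contains $\bar u_t$ a.e. Hence $h_t(u_t^m)\le h_t(\bar u_t)$ a.e., and so $u^m\in U^R$. The minimality of $\bar u$ forces equality a.e. As this holds for all such $m$, $\bar u_t$ minimizes $h_t$ over $U_t^R$ a.e. □

The gap between the two objectives is measured by the function

$$\Gamma_t(x,y,u,v):=[\varphi_t(u)+\varphi_t^*(r)-\langle r,u\rangle]+[\psi_t(s)+\psi_t^*(v)-\langle s,v\rangle],$$

where $r=r_t(y,v)$ and $s=s_t(x,u)$. It is lsc jointly in all its variables, including $t$. Both brackets are nonnegative by Fenchel's inequality, and (2.2) shows that

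$$\Gamma_t(x,y,u,v)=0\iff(u,v)\text{ is a saddle point of }\Lambda_t^{x,y}\text{ on }U_t\times V_t. \tag{2.4}$$

Moreover, whenever

$$w=A_tx+B_tu+b_t,\qquad -z=A_t^*y+C_t^*v+c_t, \tag{2.5}$$

expansion of the inner products gives

$$f_t(x,u)-g_t(y,v)=\langle y,w\rangle+\langle z,x\rangle+\Gamma_t(x,y,u,v). \tag{2.6}$$

**Theorem 2.2.** *Assume (A1)–(A3). Then $\inf(\mathcal P)\ge\sup(\mathcal Q)$, and the following are equivalent for $\bar u\in\mathcal U$ and $\bar v\in\mathcal V$:*

(a) *$\bar u$ solves $(\mathcal P)$, $\bar v$ solves $(\mathcal Q)$, and the optimal values are equal;*

(b) *the minimaximum principle (2.1) holds;*

(c) *$(\bar u,\bar v)$ is a saddle point of $J$ on $U\times V$.*

**Proof.** Integrating (2.6) and using (1.1), we obtain

$$F(u)-G(v)=\int\Gamma_t(x_t,y_t,u_t,v_t)\,d\mu\ge0. \tag{2.7}$$

This proves the inequality and reduces (a) to $F(\bar u)=G(\bar v)$, which is (b) by (2.7) and (2.4). The equivalence of (b) and (c) is Proposition 2.1 with $R=\infty$. □

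## 3. Truncation and existence.

We now bring in (A4). At a single instant, a bound on the states yields a bound on the saddle points that does not depend on the level of truncation.

**Proposition 3.1.** *Assume (A1)–(A4). For each $\rho\ge0$ there is a finite $N(\rho)$ with the following property. If $t\in T$, $|x|\le\rho$, $|y|\le\rho$, $R_0\le R\le\infty$, and $(u,v)$ is a saddle point of $\Lambda_t^{x,y}$ on $U_t^R\times V_t^R$, then*

$$\max\{|u|,\ |v|,\ \varphi_t(u),\ \psi_t^*(v)\}\le N(\rho).$$

*If in addition $R>N(\rho)$, then $(u,v)$ is a saddle point on all of $U_t\times V_t$.*

**Proof.** Write $\Lambda=\Lambda_t^{x,y}$. The saddle point property gives $\Lambda(u,v_t^0)\le\Lambda(u_t^0,v)$. Subtract $\Lambda(u_t^0,v_t^0)$ from both sides and use (2.2) and (1.4) to get

$$\varphi_t(u)+\psi_t^*(v)\le2R_0+\langle r_t(y,v_t^0),u-u_t^0\rangle+\langle s_t(x,u_t^0),v-v_t^0\rangle. \tag{3.1}$$

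No product of $u$ with $v$ appears here. The right side is at most $\kappa(1+|u|+|v|)$, with $\kappa\ge0$ depending only on $\rho$ and the data. Applying (1.5) with $\lambda=\kappa+1$ to the left side, we get

$$|u|+|v|\le\kappa+2\gamma(\kappa+1).$$

The right side of (3.1) is now bounded in terms of $\rho$. Each term on the left is at least $-\gamma(0)$, so each is bounded above in terms of $\rho$. This furnishes $N(\rho)$.

Suppose $R>N(\rho)$ and $u'\in U_t$. By convexity of $\varphi_t$, the point $u^\varepsilon=(1-\varepsilon)u+\varepsilon u'$ lies in $U_t^R$ for small $\varepsilon>0$. Then

$$\Lambda(u,v)\le\Lambda(u^\varepsilon,v)\le(1-\varepsilon)\Lambda(u,v)+\varepsilon\Lambda(u',v),$$

so $\Lambda(u,v)\le\Lambda(u',v)$. The argument for $v$ is the same. □

The required bound on the states comes from making the same comparison for $J$.

**Theorem 3.2.** *Under (A1)–(A4), there exist controls in $\mathcal U$ and $\mathcal V$ that satisfy the minimaximum principle. Consequently $(\mathcal P)$ and $(\mathcal Q)$ both have solutions, and their optimal values are finite and equal.*

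**Proof.** Let $R_0\le R<\infty$, and regard $U^R$ and $V^R$ as subsets of $\mathcal L^2(\mu)$ spaces. They are nonempty and convex. They are bounded by (1.5). They are closed because $\varphi_t$ and $\psi_t^*$ are lsc and a convergent sequence has a subsequence converging a.e. By (2.3), the lower bound $-\gamma(0)$ and Fatou's lemma, $J$ is convex and lsc in $u$, and concave and upper semicontinuous in $v$. Thus (T1) provides a saddle point $(u,v)$ of $J$ on $U^R\times V^R$.

Subtract $J(u^0,v^0)$ from both sides of $J(u,v^0)\le J(u^0,v)$. By (2.3) and (1.4),

$$
\int[\varphi_t(u_t)+\psi_t^*(v_t)]\,d\mu\le
\int\big[2R_0+\langle r_t(y_t^0,v_t^0),u_t-u_t^0\rangle+\langle s_t(x_t^0,u_t^0),v_t-v_t^0\rangle\big]\,d\mu .
$$

This is (3.1) in integrated form, except that *only the fixed arcs $x^0,y^0$ occur in it*. The right side is therefore at most $\kappa_0\int(1+|u_t|+|v_t|)\,d\mu$, with $\kappa_0\ge0$ independent of $R$. As before, (1.5) yields

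$$\int(|u_t|+|v_t|)\,d\mu\le\mu(T)\,[\kappa_0+2\gamma(\kappa_0+1)].$$

The integral on the left includes $|u_e|+|v_e|$. Gronwall's inequality applied to (1.2) then gives a number $\rho$, independent of $R$, such that the arcs realized by $u$ and $v$ satisfy $|x_t|\le\rho$ and $|y_t|\le\rho$ on $T$.

Now choose a finite $R>\max\{R_0,N(\rho)\}$. By Proposition 2.1, $(u_t,v_t)$ is a saddle point of $\Lambda_t^{x_t,y_t}$ on $U_t^R\times V_t^R$ a.e. By Proposition 3.1 it is one on $U_t\times V_t$. This is the minimaximum principle. The remaining claims follow from Theorem 2.2, since $F>-\infty$ and $G<\infty$. □

## 4. Bolza problems and Hamiltonian conditions.

Four more problems are considered in [**1**]. The *extended control problems* $(\mathcal P')$ and $(\mathcal Q')$ have the objectives $F$ and $G$ on the larger spaces $\mathcal U'$ and $\mathcal V'$. These consist of the measurable controls for which $B_tu_t$, respectively $C_t^*v_t$, is summable. For the *Bolza problems*, set

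$$
\begin{aligned}
L_t(x,w)&:=\inf\{f_t(x,u)\mid A_tx+B_tu+b_t=w\},\\
H_t(x,y)&:=\sup_w\{\langle y,w\rangle-L_t(x,w)\}=\sup_u\{\langle y,A_tx+B_tu+b_t\rangle-f_t(x,u)\},\\
M_t(y,z)&:=L_t^*(z,y)=\sup_x\{\langle z,x\rangle+H_t(x,y)\}.
\end{aligned} \tag{4.1}
$$

The problems are

$$(\mathcal P_B)\qquad\text{minimize }\ \Phi(x):=\int L_t(x_t,\dot x_t)\,d\mu\ \text{ over }x\in\mathcal A^1,$$

$$(\mathcal Q_B)\qquad\text{maximize }\ \Psi(y):=-\int M_t(y_t,\dot y_t)\,d\mu\ \text{ over }y\in\mathcal A^1.$$

The contributions of $t=e$ are the endpoint terms of [**1**], with the arguments arranged differently. Both integrands are measurable by (T2), applied to a minimization in $u$ for $L_t$ and in $(x,u)$ for $-M_t$. That the integrals in all four problems are well defined under (A4) will be seen in the proof of Theorem 4.2.

The function $L_t$ is convex, so the Hamiltonian $H_t$ is concave in $x$ and convex in $y$. The relation $(a,w)\in\partial H_t(x,y)$ means that $H_t(x,y)$ is finite and that, for all $\xi$ and $\eta$,

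$$H_t(\xi,y)\le H_t(x,y)+\langle a,\xi-x\rangle,\qquad H_t(x,\eta)\ge H_t(x,y)+\langle w,\eta-y\rangle. \tag{4.2}$$

The *Hamiltonian conditions* on a pair of arcs are

$$(-\dot{\bar y}_t,\dot{\bar x}_t)\in\partial H_t(\bar x_t,\bar y_t)\qquad\text{for a.e. }t\in T. \tag{4.3}$$

At $t=e$ this is the transversality condition $(\bar y_{t_1},\bar x_{t_0})\in\partial H_e(\bar x_{t_1},\bar y_{t_0})$.

Under (A4), $f_t(x,\cdot)$ is proper, lsc, convex and coercive, since $\psi_t$ is finite and has an affine minorant. Hence $H_t$ is finite, and the infimum defining $L_t$ is attained unless it equals $\infty$. The level sets of $L_t(x,\cdot)$ are affine images of the compact level sets of $f_t(x,\cdot)$, so $L_t(x,\cdot)$ is proper and lsc. We also have

$$L_t(x,w)+M_t(y,z)\ge\langle y,w\rangle+\langle z,x\rangle, \tag{4.4}$$

$$L_t(x,A_tx+B_tu+b_t)\le f_t(x,u),\qquad M_t(y,-A_t^*y-C_t^*v-c_t)\le-g_t(y,v). \tag{4.5}$$

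The last inequality comes from (2.6) and $\Gamma_t\ge0$ on taking a supremum over $(x,u)$. The other two hold by definition.

**Proposition 4.1.** *Under (A1)–(A4), the following are equivalent for any $t\in T$ and $x,y,w,z\in\mathbb R^n$:*

(a) *equality holds in (4.4);*

(b) *$(-z,w)\in\partial H_t(x,y)$;*

(c) *there are vectors $u,v$ satisfying (2.5) and $\Gamma_t(x,y,u,v)=0$.*

**Proof.** The difference between the two sides of (4.4) is

$$[M_t(y,z)-\langle z,x\rangle-H_t(x,y)]+[L_t(x,w)+H_t(x,y)-\langle y,w\rangle],$$

and both brackets are nonnegative by (4.1). The first vanishes exactly when the first inequality of (4.2) holds with $a=-z$. The second vanishes exactly when the second inequality of (4.2) holds, because $L_t(x,\cdot)$ and $H_t(x,\cdot)$ are conjugate to each other. Thus (a) and (b) are equivalent.

If (c) holds, then (4.5) and (2.6) give the reverse of (4.4), and hence (a).

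If (a) holds, then $L_t(x,w)$ is finite and is attained at some $u$. By (a) and (4.1), the pair $(x,u)$ minimizes

$$(\xi,\omega)\mapsto f_t(\xi,\omega)-\langle y,A_t\xi+B_t\omega+b_t\rangle-\langle z,\xi\rangle .$$

Since $\psi_t$ is finite, (1.3) supplies $v\in\partial\psi_t(s_t(x,u))$ with

$$0=-C_t^*v-c_t-A_t^*y-z,\qquad 0\in\partial\varphi_t(u)-r_t(y,v).$$

The equation completes (2.5), and the two subgradient relations make both brackets in $\Gamma_t$ vanish. This is (c). □

We can now assemble the full result.

**Theorem 4.2.** *Assume (A1)–(A4).*

(a) *All six problems have solutions, and they share one finite optimal value:*

$$\min(\mathcal P)=\min(\mathcal P')=\min(\mathcal P_B)=\max(\mathcal Q_B)=\max(\mathcal Q')=\max(\mathcal Q).$$

(b) *Controls $\bar u\in\mathcal U'$ and $\bar v\in\mathcal V'$ solve $(\mathcal P')$ and $(\mathcal Q')$ if and only if they satisfy the minimaximum principle (2.1). In that case they are essentially bounded. Thus $(\mathcal P')$ and $(\mathcal Q')$ have the same solutions as $(\mathcal P)$ and $(\mathcal Q)$.*

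(c) *For $\bar x,\bar y\in\mathcal A^1$, the following are equivalent:*

(i) *$\bar x$ solves $(\mathcal P_B)$ and $\bar y$ solves $(\mathcal Q_B)$;*

(ii) *the Hamiltonian conditions (4.3) hold;*

(iii) *$\bar x$ and $\bar y$ are Lipschitz continuous and are realized by controls $\bar u\in\mathcal U$ and $\bar v\in\mathcal V$ that satisfy the minimaximum principle.*

**Proof.** (a) Let $\hat u,\hat v$ be the controls from Theorem 3.2, with arcs $\hat x,\hat y$, and put $\alpha=F(\hat u)=G(\hat v)$. For any $x,y\in\mathcal A^1$, (4.4) and (4.5) give, a.e.,

$$
\begin{aligned}
L_t(x_t,\dot x_t)&\ge\langle\hat y_t,\dot x_t\rangle+\langle\dot{\hat y}_t,x_t\rangle+g_t(\hat y_t,\hat v_t),\\
M_t(y_t,\dot y_t)&\ge\langle y_t,\dot{\hat x}_t\rangle+\langle\dot y_t,\hat x_t\rangle-f_t(\hat x_t,\hat u_t).
\end{aligned}
$$

The right sides are summable, with integrals $\alpha$ and $-\alpha$ by (1.1). Hence $\Phi$ and $\Psi$ are well defined, and $\Psi(y)\le\alpha\le\Phi(x)$. If $x$ and $y$ are realized by $u\in\mathcal U'$ and $v\in\mathcal V'$, then by (4.5) the same summable functions minorize $f_t(x_t,u_t)$ and $-g_t(y_t,v_t)$. So $F(u)$ and $G(v)$ are well defined too, and

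$$G(v)\le\Psi(y)\le\alpha\le\Phi(x)\le F(u).$$

Equality holds throughout for $\hat u$ and $\hat v$, which proves (a).

(b) Because of these minorants, (2.7) remains valid on $\mathcal U'\times\mathcal V'$. By (a), both controls are optimal exactly when $F(\bar u)=G(\bar v)$. By (2.7) and (2.4), this is equivalent to (2.1). The realized arcs are bounded, so Proposition 3.1 with $R=\infty$ shows that controls satisfying (2.1) are essentially bounded. The last assertion follows by pairing any solution of $(\mathcal P')$ with $\hat v$, and any solution of $(\mathcal Q')$ with $\hat u$.

(c) By (a), condition (i) says that $\Phi(\bar x)=\Psi(\bar y)$. By (1.1), this means that (4.4) holds with equality a.e. along the two arcs. Proposition 4.1 and (2.4) then show that (i) is equivalent to (ii), and that (iii) implies (ii).

Finally, suppose (ii) holds. By Proposition 4.1, the nonnegative function

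$$
(u,v)\mapsto\Gamma_t(\bar x_t,\bar y_t,u,v)+|\dot{\bar x}_t-A_t\bar x_t-B_tu-b_t|+|\dot{\bar y}_t+A_t^*\bar y_t+C_t^*v+c_t|
$$

has a zero for a.e. $t$. By (T2) a zero $(\bar u_t,\bar v_t)$ can be chosen measurably. These controls satisfy (1.2) and, by (2.4), also (2.1). They are essentially bounded by Proposition 3.1, so the arcs are Lipschitz continuous by (1.2). □

**Corollary 4.3.** *Assume (A1)–(A4). A control $\bar u\in\mathcal U$ solves $(\mathcal P)$ if and only if (2.1) holds for some $\bar v\in\mathcal V$. An arc $\bar x\in\mathcal A^1$ solves $(\mathcal P_B)$ if and only if (4.3) holds for some $\bar y\in\mathcal A^1$. Every such $\bar v$ or $\bar y$ solves the corresponding dual problem.*

**Proof.** The dual problems have solutions by Theorem 4.2(a). Apply parts (b) and (c). □

It remains to discuss sufficiency when (A4) is dropped. For the minimaximum principle this is covered by Theorem 2.2. For the Hamiltonian conditions, [**1**, Theorem 4.4] relies on [**4**], where Lagrangians are taken to be proper and lsc. We make that hypothesis explicit. As in [**1**], an integral of $L_t$ or $M_t$ is assigned the value $\infty$ when the positive part of the integrand is not summable.

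**Proposition 4.4.** *Assume (A1)–(A3), and suppose $L_t$ is proper and lsc for every $t\in T$. Then any arcs $\bar x,\bar y\in\mathcal A^1$ satisfying (4.3) solve $(\mathcal P_B)$ and $(\mathcal Q_B)$.*

**Proof.** The functions $L_t(x,\cdot)$ and $H_t(x,\cdot)$ are still conjugate to each other, so the implication from (b) to (a) in Proposition 4.1 holds with the same proof. Thus (4.4) is an equality of finite numbers a.e. along $\bar x,\bar y$. Subtracting this equality from (4.4) along $x,\bar y$, for any $x\in\mathcal A^1$, gives

$$L_t(x_t,\dot x_t)\ge L_t(\bar x_t,\dot{\bar x}_t)+\big[\langle\bar y_t,\dot x_t-\dot{\bar x}_t\rangle+\langle\dot{\bar y}_t,x_t-\bar x_t\rangle\big]\quad\text{a.e.}$$

The bracket is summable with integral zero by (1.1), so $\Phi(x)\ge\Phi(\bar x)$. In the same way $\Psi(y)\le\Psi(\bar y)$ for all $y\in\mathcal A^1$. □

The added hypothesis cannot be omitted. Take $n=1$ and $k=2$. For $t\ne e$, let $B_tu=u^{(1)}$, and let $\varphi_t(u)=\exp(-\sqrt{u^{(1)}u^{(2)}})$ on the nonnegative quadrant and $\varphi_t(u)=\infty$ elsewhere. Let all other data be zero. Then (A1)–(A3) hold. For $t\ne e$, the value of $L_t(x,w)$ is $0$, $1$ or $\infty$ according as $w>0$, $w=0$ or $w<0$. Hence $H_t(x,y)$ is $0$ for $y\le0$ and $\infty$ for $y>0$, while $H_e\equiv0$. The zero arcs satisfy (4.3), yet $\Phi(0)=t_1-t_0$ exceeds the value $\Phi(x)=0$ of the arc $x_t=t-t_0$.
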